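# ON THE SUBSYSTEMS OF AN INFINITE CONVEX SYSTEM THAT SATISFY THE BASIC CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the basic constraint qualification (BCQ) for a system of continuous convex inequalities with continuous supremum is determined by its subsystems. Every family of nonempty subsets of $\mathbb N$ is the family of subsystems failing the BCQ for some system and some constraint set in a Hilbert space. The families that occur in separable Hilbert space are exactly the analytic ones. Relative to any infinite dimensional closed convex set in a Banach space, there is a system depending continuously on an index in $[0,1]$ that fails the BCQ although every nondense subsystem satisfies it. In the other direction, a system in any Banach space satisfies the BCQ if each countable subsystem does so at all of its solutions. For the BCQ at a single point, no cardinal bound of this kind holds for all Banach spaces.

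**Key words.** convex inequality system, basic constraint qualification, strong CHIP, Slater condition, overcomplete sequence, analytic set

**AMS subject classifications.** Primary, 90C34; Secondary, 90C46, 52A07, 54H05

## 1. Introduction

Fix a nonempty closed convex set $C$ in a real Banach space $X$, and consider

$$g_i(x)\le 0,\qquad i\in I, \tag{1.1}$$

where the $g_i$ are continuous convex functions on $X$ whose supremum is finite and continuous. Each nonempty $J\subseteq I$ defines a subsystem, for which we write

$$G_J:=\sup_{i\in J}g_i,\qquad K_J:=\{x\in C:G_J(x)\le0\},\qquad K:=K_I. \tag{1.2}$$

The basic constraint qualification (BCQ) asks that every normal to $K$ be a finite nonnegative combination of a normal to $C$ and subgradients of active constraints. It is equivalent to the validity of the Lagrange multiplier rule for all continuous convex objectives [7, Theorem 4.1].

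The BCQ for infinite systems in Euclidean spaces was studied by Li, Nahak, and Singer [10]. Working in Banach spaces, Li and Ng [7] asked when the following implication is true:

$$\text{BCQ for all finite subsystems}\ \Longrightarrow\ \text{BCQ for (1.1)}. \tag{1.3}$$

Their Theorem 3.10 proves it when $\dim C=l<\infty$, $I$ is a compact metric space, $i\mapsto g_i(x)$ is continuous, and any $l$ of the inequalities satisfy the Slater condition (SC). Related results for systems of sets are given in [8, 9]. Example 3.2 of [7] shows that finite dimensionality cannot simply be omitted. In that example, however, every infinite subsystem already fails the BCQ. It therefore leaves open whether (1.3) can be repaired by testing more subsystems.

We approach this question by describing the possible *failure families*, that is, the families of all $J$ for which the BCQ fails. The closest earlier result known to us is due to Feshchenko [3, Proposition 4.1]. For finitely many closed subspaces of a Hilbert space, he showed that one can prescribe which partial sums of two or more terms are closed. Passing to orthogonal complements gives failure families on finite index sets. Subspaces cannot do the same for infinite index sets. By Baire's theorem, a closed sum of countably many closed subspaces equals a finite partial sum. Hence closedness for the odd indices, the even indices, and all finite sets forces closedness of the whole sum.

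Section 2 contains our tools. In section 3 we construct, relative to every infinite dimensional $C$, a continuously indexed system whose failure family consists of the dense subsets of $I$. Thus even testing all proper closed subsystems does not repair (1.3). When $C=X$ and $I$ is, for example, the Cantor set, this remains so if any $l$ inequalities satisfy the SC, where $l$ is fixed in advance.

Our main results are in section 4. Theorem 4.1 characterizes failure families in reflexive spaces. In particular, when $I$ is countable, every family occurs in some Hilbert space for a suitable $C$. Theorem 4.2 shows that, for $I=\mathbb N$, exactly the analytic families occur in $\ell^2$.

Section 5 gives the matching positive result: (1.3) holds in every Banach space if "finite" is replaced by "countable." In separable spaces this follows from the known reduction to countably many constraints (see, e.g., [4]). In general that reduction is unavailable, and Example 5.1 shows that the corresponding statement at a single point is false.

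## 2. Preliminaries and splitting lemmas

For a closed convex set $Z$, the support function, distance function, and normal cone are denoted by $\sigma_Z$, $d_Z$, and $N_Z(x)$. We write cone for the convex conical hull, with $\operatorname{cone}\emptyset=\{0\}$. Finite sets count as countable. A subset of $\mathbb N=\{1,2,\dots\}$ is *co-infinite* if its complement is infinite.

**Definition 2.1.** For $x\in K_J$, let
$$N'_J(x):=\operatorname{cone}\bigcup\{\partial g_i(x):i\in J,\ g_i(x)=0\}.$$
The subsystem $J$ satisfies the *BCQ at $x$* (relative to $C$) if

$$N_{K_J}(x)=N_C(x)+N'_J(x). \tag{2.1}$$

It satisfies the *BCQ* if (2.1) holds at every $x\in K_J$. The *failure family* consists of the nonempty $J\subseteq I$ that do not satisfy the BCQ.

The inclusion $\supseteq$ in (2.1) always holds, and equality is automatic if $G_J(x)<0$. So this definition agrees with [7, Definition 2.3]. When $C=X$, the SC for $J$ means that $G_J$ takes a negative value.

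We use the following standard facts; see [12].

- (F1) $\partial d_Z(x)=\{x^*\in N_Z(x):\|x^*\|\le1\}$ for $x\in Z$.
- (F2) $N_{Z\cap Z'}=N_Z+N_{Z'}$ on $Z\cap Z'$ if $Z$ meets the interior of $Z'$.
- (F3) If $G_J$ is negative somewhere on $C$, then $N_{K_J}(x)=N_C(x)+\operatorname{cone}\partial G_J(x)$ whenever $x\in C$ and $G_J(x)=0$.
- (F4) The subdifferential of a finite maximum of continuous convex functions is the convex hull of the subdifferentials of those attaining the maximum.

Let $Z_i$ $(i\in J)$ be closed convex sets with intersection $Z\ne\emptyset$. They have the *strong CHIP* [2, 8] if, for every $x\in Z$, each element of $N_Z(x)$ is a finite sum of elements of the cones $N_{Z_i}(x)$. A *splitting* of $x^*\in X^*$ is a representation $x^*=\sum_{i\in F}x_i^*$ with $F\subseteq J$ finite and nonempty. Its *cost* is $\sum_{i\in F}\sigma_{Z_i}(x_i^*)$. The cost is at least $\sigma_Z(x^*)$, and the splitting is *exact* if equality holds. The next lemma is well known; cf. [9].

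**Lemma 2.2.** *If every $x^*$ has an exact splitting, then the sets $Z_i$ have the strong CHIP. The converse holds if $Z$ is weakly compact.*

*Proof.* If $x^*\in N_Z(x)$, the cost exceeds $\sigma_Z(x^*)$ by $\sum_i(\sigma_{Z_i}(x_i^*)-\langle x_i^*,x\rangle)$. So the splitting is exact if and only if $x_i^*\in N_{Z_i}(x)$ for all $i$. If $Z$ is weakly compact, every functional is normal to $Z$ at some point. □

Let $(e_j)$ be a sequence in the unit ball of $X$ that admits biorthogonal functionals, and let $Y$ be its closed span. Following Klee's construction of overcomplete sequences [6], put

$$z_k:=\sum_{j\ge1}2^{-kj}e_j,\qquad q_A(u):=\sup_{k\notin A}|\langle u,z_k\rangle|\quad(A\subseteq\mathbb N,\ u\in X^*), \tag{2.2}$$

with $q_{\mathbb N}=0$. Then $\|z_k\|\le1$ and $z_k\to0$. Also $q_A(u)\le\|u\|$, and $q_A$ decreases as $A$ increases. In a separable Hilbert space we take $(e_j)$ to be an orthonormal basis unless another choice is specified, so that $Y^\perp=\{0\}$.

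**Lemma 2.3.** (i) *If $A$ is co-infinite and $q_A(u)=0$, then $u\in Y^\perp$.*

(ii) *Given $\nu\in\mathbb N$ and $\eta>0$, there are $\pi_1,\dots,\pi_\nu\in X^*$ such that $\langle\pi_k,z_j\rangle=\delta_{kj}$ for $j\le\nu$ and $|\langle\pi_k,z_j\rangle|\le\eta$ for $j>\nu$.*

*Proof.* The function $h_u(\lambda)=\sum_j\langle u,e_j\rangle\lambda^j$ is analytic in the unit disk, and $h_u(2^{-k})=\langle u,z_k\rangle$. The identity theorem gives (i).

Every polynomial vanishing at $0$ has the form $h_u$. For (ii), let $\pi_k$ correspond to
$$(2^k\lambda)^m\prod_{j\le\nu,\ j\ne k}\frac{\lambda-2^{-j}}{2^{-k}-2^{-j}}$$
with $m$ large. This polynomial tends to zero uniformly on $[0,2^{-\nu-1}]$ as $m\to\infty$. □

**Lemma 2.4.** *Let $A_i\subseteq\mathbb N$ $(i\in J)$ have union $A$, and let $\delta>0$. There exist $\nu\in\mathbb N$ and a finite nonempty $F_0\subseteq J$ with the following property. For each finite $F$ with $F_0\subseteq F\subseteq J$, there are bounded linear operators $L_i$ $(i\in F)$ on $X^*$, summing to the identity, such that*

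$$q_{A_i}(L_iu)\le q_{A_i\cap[1,\nu]}(L_iu)\le\frac1{|F|}\max\{q_A(u),\delta\|u\|\}\qquad(u\in X^*). \tag{2.3}$$

*Proof.* Choose $\nu$ with $\|z_j\|\le\delta/2$ for $j>\nu$. For $k\in A\cap[1,\nu]$ choose $i(k)$ with $k\in A_{i(k)}$, and let $F_0$ contain these indices. Given $F$, put $n=|F|$, apply Lemma 2.3(ii) with $\eta=\delta/(2n\nu)$, and define
$$L_iu=\frac un+\sum_{k\in A\cap[1,\nu]}\Big(\delta_{i,i(k)}-\frac1n\Big)\langle u,z_k\rangle\pi_k .$$
These operators sum to the identity. If $j\le\nu$ and $j\notin A_i$, then $\langle L_iu,z_j\rangle$ equals $0$ for $j\in A$ and $\langle u,z_j\rangle/n$ for $j\notin A$. If $j>\nu$, its modulus is at most $(\delta/(2n)+\nu\eta)\|u\|=\delta\|u\|/n$. □

**Lemma 2.5.** *Let $H$ be a separable infinite dimensional Hilbert space. Then*
$$\beta(u,v):=\sup_k|\langle(-1)^ku+v,z_k\rangle|$$
*is a continuous norm on $H\times H$, and $\beta(u,0)\le\|u\|$. If $(u,v)\neq0$ and $u=\sum_{i\in F}u_i$ is any finite decomposition, then $v=\sum_{i\in F}v_i$ for some $v_i$ with $\beta(u_i,v_i)\le\beta(u,v)/|F|$.*

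*Proof.* If $\beta(u,v)=0$, Lemma 2.3(i) gives $v+u=v-u=0$. The first assertion follows.

Put $n=|F|$, $\gamma=\beta(u,v)/(3n)$, and $u_i'=u_i-u/n$. Choose $\nu$ so that $|\langle(-1)^ku+v,z_k\rangle|\le n\gamma$ and $|\langle u_i',z_k\rangle|\le\gamma$ for $k>\nu$ and $i\in F$. Apply Lemma 2.3(ii) with $\nu\eta\max_i\|u_i'\|\le\gamma$, and set
$$v_i=\frac vn-\sum_{k\le\nu}(-1)^k\langle u_i',z_k\rangle\pi_k .$$
Then $\sum v_i=v$. The number $\langle(-1)^ju_i+v_i,z_j\rangle$ equals $\langle(-1)^ju+v,z_j\rangle/n$ for $j\le\nu$, and has modulus at most $3\gamma$ for $j>\nu$. □

## 3. Continuously indexed systems and the SC

We first show that, when $\dim C=\infty$, the BCQ for all proper closed subsystems does not imply the BCQ.

**Theorem 3.1.** *Let $\dim C=\infty$, and let $I$ be a separable metric space with at least two points. There are nonnegative, convex, 1-Lipschitz functions $g_i$ $(i\in I)$ such that $i\mapsto g_i(x)$ is continuous for each $x$, the set $K$ is a singleton, and the failure family consists exactly of the dense subsets of $I$.*

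*Proof.* Choose a bounded affinely independent sequence $c_0,c_1,\dots$ in $C$, and let $x_0=\sum_{n\ge0}2^{-n-1}c_n$. Then $x_0\pm2^{-n-1}(c_n-c_0)\in C$. Translate $x_0$ to the origin. Now $C$ absorbs each vector of $\operatorname{span}\{c_n-c_0\}$. Choosing a biorthogonal system in this span and rescaling it, we may assume in (2.2) that $\pm e_j\in C$. Hence $\pm z_k\in C$.

Let $Q_A$ be the closed convex hull of $\{0\}\cup\{\pm z_k:k\notin A\}$. Its support function is $q_A$. Write $Q_k=Q_{\{k\}}$. We claim that, for nonempty co-infinite $A$,

$$\{Q_k:k\in A\}\ \text{has intersection } Q_A \text{ and has the strong CHIP.} \tag{3.1}$$

If $q_A(u)>0$, Lemma 2.4 with $\delta=q_A(u)/\|u\|$ gives a splitting of $u$ of cost at most $q_A(u)$. If $q_A(u)=0$, then $u\in Y^\perp$ and a one-term splitting has cost zero. Since $Q_A\subseteq\bigcap_{k\in A}Q_k$, these two sets have the same support function. Lemma 2.2 now gives (3.1).

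Let $(O_k)$ list a countable base of nonempty open sets of $I$, each member occurring infinitely often. Choose continuous $\varphi_k:I\to[0,1/k]$ that are positive exactly on $O_k$, and define
$$g_i(x)=\max_k\varphi_k(i)\,d_{Q_k}(x).$$
The $k$th term is at most $\|x\|/k$, so $i\mapsto g_i(x)$ is continuous. Put $A_J=\{k:O_k\cap J\ne\emptyset\}$. Then $K_J=\bigcap_{k\in A_J}Q_k$.

Suppose that $J$ is not dense, so that $A_J$ is co-infinite. If $x\in K_J$ and $i\in O_k\cap J$, then $g_i\ge\varphi_k(i)d_{Q_k}$ and both sides vanish at $x$. By (F1), $N_{Q_k}(x)\subseteq N'_J(x)$. Thus (3.1) gives the BCQ.

Suppose that $J$ is dense. Then $A_J=\mathbb N$, and (3.1) gives $K_J=\bigcap_nQ_{\{1,\dots,n\}}=\{0\}$. Each $g_i$ vanishes at $\pm z_k$ for infinitely many $k$, because $\{i\}$ is not dense. So $\partial g_i(0)\subseteq Y^\perp$ by Lemma 2.3(i). Likewise $N_C(0)\subseteq Y^\perp$. As $N_{K_J}(0)=X^*$, the BCQ fails. □

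*Remark 3.1.* For $C=X=\ell^2$ we can take $Y=X$. Then no nonzero linear objective has Lagrange multipliers for the whole system. For every nondense subsystem, each continuous convex objective has multipliers at each of its minimizers.

The Slater hypothesis of [7, Theorem 3.10] can be retained for any fixed $l$.

**Theorem 3.2.** *Let $C=X$ be infinite dimensional and let $l\in\mathbb N$. Suppose that the compact metric space $I$ is a disjoint union of nonempty closed sets $I_0,\dots,I_l$. Then there is a system (1.1) that fails the BCQ and has the following properties:*

(i) *$i\mapsto g_i(x)$ is continuous for each $x$;*

(ii) *every nonempty proper closed $J\subseteq I$ satisfies the BCQ;*

(iii) *every subsystem of at most $l$ inequalities satisfies the SC.*

*Proof.* Write $X=X_0\oplus\mathbb R^l$, and take the functions $g_i$ of Theorem 3.1 on $X_0$, with constraint set $X_0$. We first prove that, for closed $J$ and all $x\in X_0$,

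$$\partial G_J(x)=\operatorname{conv}\bigcup\{\partial g_i(x):i\in J,\ g_i(x)=G_J(x)\}. \tag{3.2}$$

We have $G_J=\max_ka_kd_{Q_k}$, where $a_k=\max_J\varphi_k\le1/k$. Each $a_k$ is attained on $J$. So it suffices to express a given $x^*\in\partial G_J(x)$ as a finite convex combination of subgradients of those $a_kd_{Q_k}$ that attain the maximum at $x$. If $G_J(x)>0$, the maximum is finite near $x$, and (F4) applies.

Let $G_J(x)=0$ and $M=\{k:a_k>0\}$. Apply the supremum formula [7, Theorem 2.5(i)] to the compact index set $M\cup\{\infty\}$, with the zero function at $\infty$. It shows that $\partial G_J(x)$ is the weak\* closed convex hull of the sets $a_k\partial d_{Q_k}(x)$, $k\in M$. Consequently,

$$x^*=\sum_{k\in M}x_k^*,\qquad x_k^*\in N_{Q_k}(x),\qquad\sum_{k\in M}\|x_k^*\|/a_k\le1. \tag{3.3}$$

Indeed, the set of such sums is weak\* compact, because their tails beyond $\nu$ have norm at most $1/\nu$.

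Choose $m\in M$, with $x_m^*\notin Y^\perp$ if possible. For $\nu>m$ put $u=x_m^*+\sum_{k>\nu}x_k^*$. We claim that $u\in N_{Q_m}(x)$ for large $\nu$. This is clear if all terms lie in $Y^\perp$. Otherwise
$$\langle u,x\rangle\ge\langle x_m^*,x\rangle=q_{\{m\}}(x_m^*)>0.$$
For $j\le\nu$ with $j\ne m$, the points $\pm z_j$ lie in $Q_m$ and in every $Q_k$ with $k>\nu$. Hence $|\langle u,z_j\rangle|\le\langle u,x\rangle$. The same inequality holds for $j>\nu$ when $\nu$ is large, since $\|u\|\le1$ and $z_j\to0$. This proves the claim. If also $1/\nu\le a_m$, moving the tail into the $m$th term does not increase the last sum in (3.3). The representation is now finite, and (3.2) follows from (F1).

For $y\in\mathbb R^l$, let $f_j(y)=y_j$ for $1\le j\le l$, and $f_0(y)=-\sum_jy_j$. The required system is
$$\tilde g_i(x,y)=g_i(x)+f_j(y),\qquad i\in I_j .$$
Property (i) is clear. If $J$ misses some $I_j$, choose $y$ with $f_{j'}(y)=-1$ for all $j'\ne j$. Then $(0,y)$ is a Slater point. This proves (iii). If such a $J$ is closed, it satisfies the BCQ by (3.2), (F3), and (F4).

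If $J$ meets every $I_j$, its solution set is $K_J\times\{0\}$, because $g_i\ge0$ and $\sum_jf_j=0$. At a solution $(x,0)$ all its constraints are active and $0\in\partial g_i(x)$. Their subgradients therefore generate $N'_J(x)\times\mathbb R^l$. So $J$ satisfies the BCQ exactly when it does so for the original system, that is, when it is not dense. □

The hypothesis on $I$ holds for all $l$ if $I$ is the Cantor set or $\{0,1,\frac12,\frac13,\dots\}$. One cannot, however, have (iii) for all $l$ in a single example.

**Proposition 3.3.** *Let $C=X$, and let $I$ be a compact metric space with at least two points. If (i) and (ii) of Theorem 3.2 hold and every finite subsystem satisfies the SC, then (1.1) satisfies the BCQ.*

*Proof.* We may assume that there is $x\in K$. By continuity and compactness, $I$ is a finite union of proper closed sets satisfying the SC, and these also satisfy the BCQ. It suffices to show that the two properties together pass from $J$ and $J'$ to $J\cup J'$.

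If the open sets $\{G_J<0\}$ and $\{G_{J'}<0\}$ meet, this follows from (F2). Otherwise, separation gives $0\ne x^*\in N_{K_J}(x)$ with $-x^*\in N_{K_{J'}}(x)$. The BCQ then expresses zero as a nontrivial positive combination of finitely many active subgradients at $x$. This contradicts the SC for the constraints involved. □

## 4. Prescribing the failure family

In this section the set $C$ is part of the data to be constructed. Adjoin a new index $0$ to $I$ and write $J^+=J\cup\{0\}$. We shall define continuous sublinear functions $p_i$ $(i\in I^+)$ on a Hilbert space, all bounded below by one continuous sublinear function. They are the support functions of weakly compact convex sets $Z_i$ with a common point. Set

$$C=Z_0,\qquad g_i=d_{Z_i}\quad(i\in I). \tag{4.1}$$

By (F1) and Lemma 2.2, a subsystem $J$ satisfies the BCQ if and only if every $x^*$ has an exact splitting over $J^+$. The empty failure family is realized by $g_i=0$, so we omit it in the constructions.

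**Theorem 4.1.** *Let $\mathcal F$ be a family of nonempty subsets of an arbitrary set $I\neq\emptyset$. The following are equivalent:*

(i) *$\mathcal F$ is the failure family of some system, relative to some $C$, in a Hilbert space.*

(ii) *The same holds in a reflexive Banach space.*

(iii) *Each $J\in\mathcal F$ has a nonempty countable subset $E$ such that every $J'$ with $E\subseteq J'\subseteq J$ belongs to $\mathcal F$.*

*In particular, if $I$ is countable, every $\mathcal F$ occurs in a Hilbert space.*

*Proof.* Clearly (i) implies (ii).

(ii)⇒(iii). Let $x^*\in N_{K_J}(x)$ lie outside $N_C(x)+N_J'(x)$. For each $n$, the weakly compact set
$$\{y:\|y-x\|\le1,\ \langle x^*,y-x\rangle\ge1/n\}$$
misses $K_J$. Hence it misses $K_{F_n}$ for some finite nonempty $F_n\subseteq J$. Put $E=\bigcup_nF_n$. If $E\subseteq J'\subseteq J$, then $x^*\in N_{K_{J'}}(x)$, and the BCQ fails for $J'$.

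(iii)⇒(i). For $\omega\in\mathcal F$ choose $E_\omega\subseteq\omega$ as in (iii). Partition $\mathbb N$ into infinite sets $A_i^\omega$, $i\in E_\omega^+$. Put $A_i^\omega=\emptyset$ for $i\in\omega\setminus E_\omega$, and $A_i^\omega=\mathbb N$ for $i\in I\setminus\omega$.

Let $X$ be the Hilbert sum, over $\omega\in\mathcal F$, of copies of $\mathbb R\times\ell^2\times\ell^2$. For $x^*=(r_\omega,u_\omega,v_\omega)_\omega$ define
$$p_i(x^*)=\sup_\omega\max\{\beta(u_\omega,v_\omega),\ r_\omega+q_{A_i^\omega}(u_\omega)\}.$$
Define $p_J$ in the same way, using $A_J^\omega=\bigcup_{i\in J^+}A_i^\omega$. Since $p_J\le p_i$ for $i\in J^+$, we have $p_J\le\sigma_{K_J}$.

Let $J\notin\mathcal F$. For each $\omega$, either $A_j^\omega=\mathbb N$ for some $j\in J$, or $J\subseteq\omega$. In the latter case $E_\omega\not\subseteq J$, so $A_J^\omega$ is co-infinite.

Fix $x^*$, put $\tau=p_J(x^*)$, and call $\omega$ *tight* if $r_\omega+\|u_\omega\|>\tau$. A tight $\omega$ has $u_\omega\ne0$, which forces $\tau>0$. So only finitely many $\omega$ are tight. For a sufficiently large finite $F\subseteq J^+$, we can write, for all tight $\omega$,
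$$u_\omega=\sum_{i\in F}u_{\omega,i},\qquad q_{A_i^\omega}(u_{\omega,i})\le q_{A_J^\omega}(u_\omega)/|F| .$$
In the first case above, assign all of $u_\omega$ to $j$. In the second, use Lemmas 2.3(i) and 2.4. Decompose the corresponding $v_\omega$ by Lemma 2.5, and divide all remaining coordinates into $|F|$ equal parts. Each resulting $x_i^*$ satisfies $p_i(x_i^*)\le\tau/|F|$. The splitting is exact, so $J$ satisfies the BCQ.

Let $J\in\mathcal F$. Let $x^*$ have component $(1,u,0)$ at $\omega=J$, where $\|u\|=1$, and all other components zero. Since $A_J^J=\mathbb N$, Lemmas 2.4 and 2.5 give splittings of cost at most $1+\delta$ for every $\delta>0$. Thus $\sigma_{K_J}(x^*)\le1$. The components $(r_i,u_i,v_i)$ at $\omega=J$ of an exact splitting would satisfy
$$\sum_i\big(r_i+q_{A_i^J}(u_i)\big)\le1=\sum_ir_i .$$
Each $A_i^J$ with $i\in J^+$ is co-infinite, so every $u_i$ would vanish. This contradicts $u\ne0$. □

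The space just constructed is nonseparable when $\mathcal F$ is uncountable. We now determine the effect of separability. Identify subsets of $\mathbb N$ with points of $\{0,1\}^{\mathbb N}$. Recall that a subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$, and that Borel sets and their projections are analytic [5, section 14].

**Theorem 4.2.** *For a family $\mathcal F$ of nonempty subsets of $I=\mathbb N$, the following are equivalent:*

(i) *$\mathcal F$ is the failure family of some system, relative to some $C$, in $\ell^2$.*

(ii) *The same holds in a separable reflexive Banach space.*

(iii) *$\mathcal F$ is analytic.*

*Proof.* Again (i) implies (ii).

(ii)⇒(iii). In the Polish space $\{0,1\}^{\mathbb N}\times X\times X^*$, consider the Borel set of triples $(J,x,x^*)$ with $J\ne\emptyset$ and $x\in K_J$. For fixed $n$ and finite $F\subseteq\mathbb N$, each of the following conditions is relatively closed, by weak sequential compactness of balls:

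- Some $y\in K_J$ satisfies $\|y\|\le n$ and $\langle x^*,y-x\rangle\ge1/n$.
- We have $F\subseteq J$, $g_i(x)=0$ for $i\in F$, and $x^*-\sum_{i\in F}\lambda_ix_i^*\in N_C(x)$ for some $\lambda_i\in[0,n]$ and $x_i^*\in\partial g_i(x)$ with $\|x_i^*\|\le n$.

The family $\mathcal F$ is the projection of the Borel set on which all these conditions fail.

(iii)⇒(i). Let $b\mapsto J_b$ map $\mathbb N^{\mathbb N}$ continuously onto $\mathcal F$. We proceed in three steps.

*Step 1: the construction.* Let $T$ be the tree of finite sequences of positive integers. We write $|s|$ for length, $r\subseteq s$ for extension, and $s\wedge t$ for the longest common initial segment. The initial segments $b|n$ of $b\in\mathbb N^{\mathbb N}$ are the nodes *on the branch* $b$. Put $E_s=\bigcup_{b\supseteq s}J_b$. By continuity, the sets $E_{b|n}$ decrease to $J_b$.

Choose a bijection $m:T\to\mathbb N$ with $m(r)<m(s)$ whenever $r\subsetneq s$. Set $\varepsilon_s=4^{-m(s)^2}$ and $\rho_s=2^{-m(s)}\varepsilon_s$. Then

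$$\rho_r\ge2^{m(s)}\varepsilon_s\qquad(r\subsetneq s). \tag{4.2}$$

Partition $\mathbb N$ into infinite sets $\Lambda_1,\Lambda_2,\dots$. For nonempty $E\subseteq\mathbb N$ and $i\in\mathbb N$, put
$$A_i(E)=\begin{cases}\Lambda_i,&i\in E,\\ \mathbb N,&i\notin E,\end{cases}\qquad A_0(E)=\bigcup_{j\in\mathbb N\setminus E}\Lambda_j,\qquad A_J(E)=\bigcup_{j\in J^+}A_j(E).$$

Let $H=\ell^2\oplus\ell^2(T;\ell^2)$ and $X=\ell^2(T)\oplus H\oplus H$, which is a separable Hilbert space. For $x^*=(c,U,V)$ with $U=(u,(u_s)_{s\in T})$, write
$$w_s=\sum_{r\subseteq s}2^{-|r|}c_r,\qquad y_s=u+2^{-m(s)}u_s .$$
These depend linearly on $x^*$, with bounds independent of $s$, and $y_s\to u$ as $m(s)\to\infty$. With $\beta$ taken on $H\times H$ and $q$ on $\ell^2$, define

$$p_i(x^*)=\max\Big\{\sup_{s,t\in T}\Big[\frac{w_s+w_t}2+\rho_{s\wedge t}\,\beta(U,V)\Big],\ \sup_{s\in T}\big[w_s+\varepsilon_s\,q_{A_i(E_s)}(y_s)\big]\Big\}. \tag{4.3}$$

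Define $p_J$ by using $A_J(E_s)$ in place of $A_i(E_s)$. As before, $p_J\le\sigma_{K_J}$. The first supremum will ensure that a given $x^*$ can cause difficulty along at most one branch.

*Step 2: if $\tau\ge p_J(x^*)$, and either $J\notin\mathcal F$ or $\tau>p_J(x^*)$, then $x^*$ has a splitting over $J^+$ of cost at most $\tau$.*

If $U=0$, a one-term splitting suffices. Assume $U\ne0$, and put $\gamma=\beta(U,V)>0$ and $\Delta_s=\tau-w_s$. Then

$$\Delta_s+\Delta_t\ge2\gamma\rho_{s\wedge t},\qquad\Delta_s\ge\varepsilon_s\,q_{A_J(E_s)}(y_s). \tag{4.4}$$

In particular $\Delta_s\ge\gamma\rho_s>0$. It is enough to find a finite $F\subseteq J^+$ and a decomposition $U=\sum_{i\in F}U_i$ whose associated vectors $y_{i,s}$ satisfy

$$|F|\,\varepsilon_s\,q_{A_i(E_s)}(y_{i,s})\le\Delta_s\qquad(i\in F) \tag{4.5}$$

at every node $s$. Indeed, Lemma 2.5 then provides $V_i$ with sum $V$ and $p_i(c/|F|,U_i,V_i)\le\tau/|F|$.

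Any one node can be corrected without affecting the others. By changing only the $s$-coordinates of the $U_i$, we can replace $(y_{i,s})_{i\in F}$ by any tuple with sum $y_s$. Call $s$ *tight* if $\Delta_s<\varepsilon_s\|y_s\|$. At a node that is not tight, $y_{i,s}=y_s/|F|$ satisfies (4.5) for every $F$. At a tight node, apply Lemma 2.4 with $\delta=\Delta_s/(\varepsilon_s\|y_s\|)$. It gives a finite $F_s\subseteq J^+$ such that (4.5) can be achieved at $s$ whenever $F\supseteq F_s$.

We are therefore done if only finitely many nodes are tight. This happens if $\tau>p_J(x^*)$, since then $\inf_s\Delta_s>0$. It also happens if $u=0$, since then $\varepsilon_s\|y_s\|=\rho_s\|u_s\|\le\gamma\rho_s$ for all but finitely many $s$. So assume that infinitely many nodes are tight. Then $u\ne0$ and $J\notin\mathcal F$.

For $M\ge\sup_s\|y_s\|$, the set $T_M=\{s:\Delta_s<M\varepsilon_s\}$ contains all tight nodes. If $s,t\in T_M$ are incomparable and $m(s)<m(t)$, then (4.2) and (4.4) give
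$$2\gamma\,2^{m(s)}\varepsilon_s\le\Delta_s+\Delta_t<2M\varepsilon_s .$$
So the nodes of $T_M$ with $2^{m(s)}\ge M/\gamma$ lie on a single branch $b$. This branch contains all but finitely many tight nodes, so it does not depend on $M$. Hence

$$\Delta_s/\varepsilon_s\to\infty\quad\text{as } m(s)\to\infty\text{ with } s\text{ not on } b. \tag{4.6}$$

We claim that there are $n_0$ and a finite nonempty $F_0\subseteq J^+$ with the following property. For each finite $F$ with $F_0\subseteq F\subseteq J^+$, there are bounded operators $L_i$ on $\ell^2$, summing to the identity, such that $y_{i,s}=L_iy_s$ satisfies (4.5) at all $s=b|n$ with $n\ge n_0$. Since $J\ne J_b$, there are two cases.

(a) *There is $j\in J\setminus J_b$.* Then $A_j(E_{b|n})=\mathbb N$ for large $n$. Take $F_0=\{j\}$, let $L_j$ be the identity, and let the other operators be zero.

(b) *$J\subsetneq J_b$.* Then $A=A_J(J_b)$ is co-infinite, so $q_A(u)>0$. Apply Lemma 2.4 to the sets $A_i(J_b)$, $i\in J^+$, with $0<\delta<q_A(u)/\|u\|$, obtaining $\nu$ and $F_0$. Let $s=b|n$. For $i\in J$ we have $A_i(E_s)=A_i(J_b)$, while $A_0(E_s)$ increases to $A_0(J_b)$. Thus $A_J(E_s)\subseteq A$. Choose $n_0$ so that, for $n\ge n_0$,
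$$A_0(E_s)\supseteq A_0(J_b)\cap[1,\nu]\qquad\text{and}\qquad\delta\|y_s\|\le q_A(y_s).$$
For these $n$, (2.3) and (4.4) give
$$|F|\,q_{A_i(E_s)}(L_iy_s)\le q_A(y_s)\le q_{A_J(E_s)}(y_s)\le\Delta_s/\varepsilon_s .$$
This proves the claim.

Let $T'=T\setminus\{b|n:n\ge n_0\}$. By (4.6), $T'$ contains only finitely many tight nodes. Fix $F$ containing $F_0$ and the sets $F_s$ of those nodes, and put $U_i=(L_iu,(L_iu_s)_s)$. Then (4.5) holds outside $T'$. The vectors $L_iy_s$ are bounded, so by (4.6) it also holds at all but finitely many nodes of $T'$. Correcting those nodes as above completes Step 2.

Taking $\tau=p_J(x^*)$ shows that every $J\notin\mathcal F$ satisfies the BCQ.

*Step 3: $J=J_b$ fails the BCQ.* Fix a unit vector $u\in\ell^2$, and put
$$a_n=2\rho_{b|n}+\varepsilon_{b|n}\,q_{A_J(E_{b|n})}(u)\qquad(n\ge0).$$
The sets $A_J(E_{b|n})$ increase to $\mathbb N$, so $a_n/\varepsilon_{b|n}\to0$. Also $a_n\le2\cdot4^{-n}$. Define $c\in\ell^2(T)$ by $c_\emptyset=-a_0$, by $c_{b|n}=2^n(a_{n-1}-a_n)$ for $n\ge1$, and by $c_s=0$ off $b$. Let $x^*=(c,(u,0),0)$. For this vector, $w_s=-a_{|s\wedge b|}$, $y_s=u$, and $\beta(U,V)\le1$.

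We check that $p_J(x^*)\le0$. If $n=\min\{|s\wedge b|,|t\wedge b|\}$, then $b|n\subseteq s\wedge t$. So the first bracket in (4.3) is at most $-a_n/2+\rho_{b|n}\le0$. The second bracket, formed with $A_J(E_s)$, is nonpositive on $b$ by the definition of $a_n$. It is nonpositive off $b$ because there $\varepsilon_s\le\rho_{s\wedge b}$. Applying Step 2 with every $\tau>0$ gives $\sigma_{K_J}(x^*)\le0$.

Suppose that $x^*=\sum_{i\in F}x_i^*$ is an exact splitting over $J^+$. Let $u^{(i)}$ be the $u$-coordinate of $x_i^*$. Adding the second brackets of (4.3) at $s=b|n$ yields
$$\sum_{i\in F}q_{A_i(E_s)}(y_{i,s})\le a_n/\varepsilon_{b|n}\to0 .$$
For $i\in J^+$ we have $A_i(E_s)\subseteq A_i(J_b)$, and the latter set is co-infinite. Since $y_{i,s}\to u^{(i)}$, Lemma 2.3(i) gives $u^{(i)}=0$ for all $i\in F$. This contradicts $\sum_iu^{(i)}=u$. □

*Remark 4.1.* If $\mathcal F$ contains no singleton, one can take $C=X$ in both theorems. Replace each $Z_i$ by $Z_i\cap Z_0$, whose normal cones are $N_{Z_i}+N_{Z_0}$ by the BCQ for $\{i\}$. The functions constructed in sections 3 and 4 are nonsmooth, and we make no claim about the failure families of affine or differentiable systems.

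## 5. Countable subsystems and minimal failures

Theorem 4.1 shows that, in reflexive spaces, failure of the BCQ is always visible in a countable subsystem. Its proof used weak compactness. We now remove that assumption by using the BCQ at nearby points as well. The closing-off and shrinking-ball arguments are in the spirit of Pol's work on Corson's property (C) [11].

**Theorem 5.1.** *Let $X$ be any Banach space, let $x\in K$, and let $B$ be a closed ball of positive radius centered at $x$. Suppose that each nonempty countable $J\subseteq I$ satisfies the BCQ at every point of $K_J\cap B$. Then (1.1) satisfies the BCQ at $x$. In particular, if all countable subsystems satisfy the BCQ, so does (1.1).*

*Proof.* Put $D_J=K_J\cap B$. The letter $F$ denotes finite nonempty subsets of $I$. We first show that, for countable $J$,

$$\sigma_{D_J}(x^*)=\inf_{F\subseteq J}\sigma_{D_F}(x^*)\qquad(x^*\in X^*). \tag{5.1}$$

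Suppose that $x^*$ attains its supremum on $D_J$ at $y$. By (F2) and the BCQ at $y$, we have $x^*\in N_B(y)+N_{K_F}(y)\subseteq N_{D_F}(y)$ for some $F\subseteq J$. Thus (5.1) holds for $x^*$. By the Bishop–Phelps theorem [1], the functionals attaining their supremum on a nonempty bounded closed convex set are norm dense. Both sides of (5.1) are Lipschitz, so it holds everywhere.

By separation, (5.1) implies that, for countable $J$ and any nonempty convex set $A$,

$$\operatorname{dist}(A,D_F)=0\ \text{ for all } F\subseteq J\quad\Longrightarrow\quad\operatorname{dist}(A,D_J)=0. \tag{5.2}$$

Call a nonempty convex set $A$ *adherent* if $\operatorname{dist}(A,D_F)=0$ for all $F\subseteq I$. We claim that, given an adherent $A$ and $\epsilon>0$, some closed ball $B(a,\epsilon)$ with $a\in A$ is adherent.

If not, choose for each $a\in A$ a set $F(a)$ with $\operatorname{dist}(a,D_{F(a)})>\epsilon$. For each $F$ choose a countable $R_F\subseteq A$ with $\operatorname{dist}(R_F,D_F)=0$. Iterating these choices countably many times gives nonempty countable sets $J\subseteq I$ and $R\subseteq A$ such that:

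- $F(a)\subseteq J$ for all $a\in R$;
- $R_F\subseteq R$ for all $F\subseteq J$;
- $R$ is closed under rational convex combinations.

Apply (5.2) to $\operatorname{conv}R$, in which $R$ is dense. It gives $a\in R$ with $\operatorname{dist}(a,D_J)<\epsilon$. Since $D_J\subseteq D_{F(a)}$, this is a contradiction, and the claim is proved.

Repeated use of the claim gives $a_1\in A$ and adherent balls $B(a_n,2^{-n}\epsilon)$, each containing $a_{n+1}$. The centers converge to a point that lies in every $D_F$ and is within $\epsilon$ of $a_1$. Thus every adherent set has distance zero from $D_I$.

Finally, let $0\ne x^*\in N_K(x)$. The half-space $\{y:\langle x^*,y-x\rangle\ge1/n\}$ has positive distance from $D_I$. So it is not adherent, and it misses some $D_{F_n}$. For $J=\bigcup_nF_n$ we obtain $x^*\in N_{D_J}(x)=N_{K_J}(x)$. The BCQ for $J$ gives $x^*\in N_C(x)+N_I'(x)$. □

Call (1.1) a *minimal failure* if its failure family is $\{I\}$.

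**Corollary 5.2.** *Let $C$ be a nonempty closed convex set in a Banach space, and let $\kappa\ge1$ be a cardinal. There is a minimal failure with $\kappa$ inequalities, relative to $C$, if and only if $\kappa\le\min\{\dim C,\aleph_0\}$.*

*Proof.* Theorem 5.1 gives $\kappa\le\aleph_0$. Suppose that $\dim C=l<\infty$, and let $x^*\in N_K(x)$ violate (2.1). With the convention $K_\emptyset=C$, minimality gives for each $i$ a point $y_i\in K_{I\setminus\{i\}}$ with $\langle x^*,y_i-x\rangle>0$.

If $\kappa>l$, take $l+1$ of these points and move them toward $x$ until the positive values agree. They then lie in an affine set of dimension $l-1$. By Radon's theorem, two disjoint groups of them have intersecting convex hulls. A common point lies in $K$, contradicting $x^*\in N_K(x)$.

Conversely, the case $\kappa=\aleph_0$ is Theorem 3.1 with $I=\mathbb N$ discrete. Let $\kappa=k\le\dim C$ be finite. Translate the barycenter of a $k$-simplex in $C$ to $0$, and let $W$ be the span of this simplex. Choose $f_1,\dots,f_k\in X^*$ restricting to coordinates on $W$, and put
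$$g_j=f_j\quad(j<k),\qquad g_k=f_k^2-\sum_{j<k}f_j .$$
Every proper subsystem has a strict solution in $C$, so it satisfies the BCQ by (F3) and (F4). Since $f_k$ vanishes on $K$, it belongs to $N_K(0)$. Restriction to $W$ shows that $f_k\notin N_C(0)+N_I'(0)$. □

*Remark 5.1.* By Theorems 4.1 and 5.1, a family of nonempty sets that is closed under supersets is a failure family in some Banach space if and only if each member contains a countable member. We have not characterized general failure families on uncountable index sets in nonreflexive spaces.

The ball in Theorem 5.1 cannot be replaced by its center, even if the constraints are affine and "countable" is replaced by any fixed cardinal bound.

*Example 5.1.* Let $\Gamma$ have uncountable cardinality $\kappa$, and let $C=X=\ell^1(\Gamma)$. Partition $\Gamma$ into sets $\Gamma_1,\Gamma_2,\dots$ of cardinality $\kappa$. For $n\in\mathbb N$, finite $D\subseteq\Gamma$, and $\theta\in\{-1,1\}^D$, define
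$$g_{n,D,\theta}(x)=2^{-n}\sum_{\gamma\in D}\theta_\gamma x_\gamma-\sum_{\gamma\in\Gamma_n\setminus D}x_\gamma-4^{-n}.$$
These are $\kappa$ affine 1-Lipschitz functions, all negative at $0$. Letting $D$ exhaust the support of $x\in K$, with matching signs, gives $\|x\|\le2^{-n}$ for every $n$. Hence $K=\{0\}$. No constraint is active at $0$, so the BCQ fails there.

Now let $|J|<\kappa$. Choose $\gamma_n\in\Gamma_n$ outside all the sets $D$ occurring in $J$. For $x\in X$ and $\nu\in\mathbb N$, put
$$x^\nu=x+\sum_{n>\nu}\Big(2^{-n}\|x\|+\sum_{\gamma\in\Gamma_n}|x_\gamma|\Big)e_{\gamma_n},$$
where the $e_\gamma$ are the unit vectors. Then $x^\nu\to x$. For each constraint in $J$ with $n>\nu$, the linear part is nonpositive at $x^\nu$. For those with $n\le\nu$, the constant term is at most $-4^{-\nu}$. So a small positive multiple of $x^\nu$ lies in $K_J$, and therefore $N_{K_J}(0)=\{0\}$. Thus every subsystem with fewer than $\kappa$ inequalities satisfies the BCQ at the only point of $K$.

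## REFERENCES

[1] E. Bishop and R. R. Phelps, *The support functionals of a convex set*, in Convexity, Proc. Sympos. Pure Math. 7, AMS, Providence, RI, 1963, pp. 27–35.

[2] F. Deutsch, W. Li, and J. D. Ward, *A dual approach to constrained interpolation from a convex subset of Hilbert space*, J. Approx. Theory, 90 (1997), pp. 385–414.

[3] I. Feshchenko, *On the closedness of the sum of n subspaces of a Hilbert space*, arXiv:1201.3026, 2012 (in Russian).

[4] A. Hantoute, A. Y. Kruger, and M. A. López, *Strong duality in infinite convex optimization*, arXiv:2507.04217, 2025.

[5] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[6] V. Klee, *On the Borelian and projective types of linear subspaces*, Math. Scand., 6 (1958), pp. 189–199.

[7] C. Li and K. F. Ng, *On constraint qualification for an infinite system of convex inequalities in a Banach space*, SIAM J. Optim., 15 (2005), pp. 488–512.

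[8] C. Li and K. F. Ng, *Strong CHIP for infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim., 16 (2005), pp. 311–340.

[9] C. Li, K. F. Ng, and T. K. Pong, *The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim., 18 (2007), pp. 643–665.

[10] W. Li, C. Nahak, and I. Singer, *Constraint qualifications for semi-infinite systems of convex inequalities*, SIAM J. Optim., 11 (2000), pp. 31–52.

[11] R. Pol, *On a question of H. H. Corson and some related problems*, Fund. Math., 109 (1980), pp. 143–154.

[12] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
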